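# Uniform Gaussian and Bootstrap Approximation for Hilbert-Space Principal Components: The Optimal Rate up to Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inference for principal component analysis and regression in a Hilbert space rests on the central limit theorem for the sample covariance operator. That theorem is not uniform over distributions, even for bounded data. We show that it becomes uniform when operators are compared up to a rotation that fixes the Euclidean covariates and nearly preserves the population covariance. For every centered distribution on the unit ball, the estimation error, its Gaussian limit and its bootstrap version can be coupled to within order $n^{-5/7}(\log n)^4$ in this sense. No eigengap, eigenvalue decay or dimension restriction is imposed. The exponent $5/7$ is optimal for the Gaussian approximation, and no estimator of the sampling distribution can improve on it. When the eigenvalues are at most $j^{-a}$, the optimal exponent is $(4a+1)/(4a+3)$. Uniformly integrable fourth moments suffice for an error $o(n^{-1/2})$. As consequences, we obtain a joint approximation of all sample eigenvalues and uniformly valid confidence sets for principal component regression without a spectral gap.

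## 1 Introduction

Imaging studies often relate a clinical outcome to a few scalar covariates and to an image with far more voxels than there are subjects. A standard approach treats the image as a random element of a Hilbert space and summarizes it by its leading principal components. The spectrum of an image need not decay quickly, and neighboring eigenvalues may differ by less than their sampling error. The distribution being analyzed also changes whenever the resolution is refined. Distributional approximations for such studies should therefore hold uniformly over large classes of distributions.

Li, Hoch and Kosorok (2025) study the model
$$Y=\alpha_0+\beta^\top X+\langle\gamma,Z\rangle+\varepsilon,$$
where $X\in\mathbb R^d$ and $Z$ lies in a general separable Hilbert space. Their Hilbert-space principal component regression (HS-PCR) projects $Z$ onto a subspace, whose dimension may exceed $n$, and regresses $Y$ on $X$ and the leading scores. Their aim is a complete inferential theory that needs no Gaussianity or effective-rank condition. They prove Gaussian and bootstrap limits for a fixed distribution and a fixed number of separated eigenvalues, and leave multiplicities aside.

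The slope estimates in this procedure are functions of the sample covariance operator $\widehat V_n$ of $W=(Y,X,Z)$. For a fixed distribution, $\sqrt n(\widehat V_n-V)$ converges to a Gaussian operator $G$ (Anderson, 1963; Dauxois, Pousse and Romain, 1982). Finite-sample theory has mostly treated one statistic at a time. Results for spectral projectors (Koltchinskii and Lounici, 2017; Naumov, Spokoiny and Ulyanov, 2019; Jirak and Wahl, 2022) and for leading eigenpairs (Yao and Lopes, 2021; Cai, Li and Hu, 2026) depend on eigengaps. Results for the operator-norm error (Lopes, Erichson and Mahoney, 2023; Lopes, 2022) assume $\lambda_j\asymp j^{-a}$. The exponent in the Kolmogorov bound of Lopes (2022) is nearly $(a-1)/(2a+8)$, which vanishes as $a\downarrow1$.

A parallel literature compares the whole sum with a Gaussian. The transport bounds of Zhai (2018) and Eldan, Mikulincer and Zhai (2020) grow with the dimension, and the dimension-free bounds of Ruan (2026) concern individual coordinates or a covariance-weighted norm. Brailovskaya and van Handel (2024) show that the spectra of the two matrices are close. Their error is at least as large as the fluctuations of the eigenvalues, so it does not determine their distribution. In fact, no uniform coupling in operator norm exists (Remark 1).

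What is missing is one approximation that covers the outputs of a principal component analysis jointly, with no structural assumption. Our starting point is that eigenvalues, eigenspace errors and Euclidean regression coefficients do not depend on a choice of coordinates. It is therefore enough to approximate $\widehat V_n$ up to a rotation. The closest precedent is the dimension-free theory for the norm of a Hilbert-space sum (Bentkus and Götze, 1996), which determines a single vector up to rotation. This paper makes three contributions.

First, we prove a uniform central limit theorem up to rotation (Theorem 2). If $\|W-\mathbb EW\|\le1$, the sample and $G$ can be coupled so that, with probability at least $1-Cn^{-2}$, some orthogonal operator $U$ satisfies
$$\|UVU^\top-V\|+\big\|\widehat V_n-U(V+n^{-1/2}G)U^\top\big\|\le Cn^{-5/7}(\log n)^4 .$$
The constant is universal, and $U$ can be required to fix any prescribed subspace of dimension at most $n^{3/7}$. The bootstrap error obeys the same bound. The general theorem needs only four moments and adapts to the spectrum.

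Second, we show that the rate is optimal up to logarithms, with or without polynomial eigenvalue decay (Theorem 5). The lower bound applies to every estimator of the sampling distribution. Hence the nonparametric bootstrap attains the minimax exponent.

Third, we derive inference for principal components and HS-PCR that needs no spectral gap (Corollary 6 and Theorem 8).

Section 2 presents the approximation and its optimality. Section 3 treats inference, and Section 4 discusses open questions. Proofs are given in the supplemental material.

## 2 Gaussian approximation up to rotation

### 2.1 Hilbert-Space Framework: Why a Rotation Is Needed

Let $\mathcal H$ be a real separable Hilbert space. We write $A^\top$ for the adjoint, $xy^\top$ for the operator $z\mapsto\langle y,z\rangle x$, $\|A\|$ for the operator norm and $\|A\|_2$ for the Hilbert–Schmidt norm. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators. Our only standing assumption is the following.

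(A1) (Fourth moment) $W,W_1,\dots,W_n$ are i.i.d. in $\mathcal H$ with law $P$, mean $\mu$ and $\mathbb E\|W\|^4<\infty$, and $n\ge3$.

Let $V=\mathbb E(W-\mu)(W-\mu)^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. Put $\widehat V_n=\mathbb P_n(W-\bar W)(W-\bar W)^\top$, where $\mathbb P_n$ is the empirical measure. Let $\widehat V_n^*$ be the same statistic computed from $n$ independent draws from $\mathbb P_n$. Let $G$ be the centered Gaussian element of $\mathcal S$ with the covariance of $(W-\mu)(W-\mu)^\top$. We compare three laws:
$$\nu_n=\mathcal L(\widehat V_n-V),\qquad \nu_n^G=\mathcal L(n^{-1/2}G),\qquad \nu_n^*=\mathcal L(\widehat V_n^*-\widehat V_n\mid W_1,\dots,W_n).$$

**Remark 1** (No uniform coupling without rotation). Take orthonormal vectors $e,f_1,\dots,f_{n^2}$. Let $W=(\pm e\pm f_J)/\sqrt2$, with independent fair signs and $J$ uniform. The vector $(\langle f_j,(\widehat V_n-V)e\rangle)_j$ has at most $n$ nonzero coordinates. The variables $\langle f_j,Ge\rangle$ are independent $N(0,1/(4n^2))$. Their sum of squares tends to $1/4$, and the $n$ largest squares contribute $O_P(n^{-1}\log n)$. Thus $\|\sqrt n(\widehat V_n-V)-G\|\ge1/2-o_P(1)$ under every coupling.

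Fix a subspace $\mathcal E\subset\mathcal H$ of finite dimension $k\ge0$. It holds the coordinates that have a meaning of their own, such as the response and the Euclidean covariates. Let $\mathcal O$ be the group of orthogonal operators that fix $\mathcal E$ pointwise. For $A,B\in\mathcal S$, define
$$\operatorname{dist}_V(A,B)=\inf_{U\in\mathcal O}\big\{\|UVU^\top-V\|+\|A-UBU^\top\|\big\}.$$
This is a pseudometric bounded by $\|A-B\|$. If $\operatorname{dist}_V(A,B)<\eta$, then a single $U\in\mathcal O$ satisfies
$$\|V-UVU^\top\|<\eta,\qquad\|(V+A)-U(V+B)U^\top\|<\eta. \tag{1}$$
The population operator and its estimate are thus matched by the same change of coordinates. For laws $\nu,\nu'$ on $\mathcal S$, let
$$\Pi_t(\nu,\nu')=\inf\Pr\{\operatorname{dist}_V(A,B)>t\},$$
where the infimum is over couplings of $A\sim\nu$ and $B\sim\nu'$. The cost is lower semicontinuous, so the infimum is attained and is measurable in the two laws.

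### 2.2 Finite-Sample Theory: Gaussian and Bootstrap Couplings

For a truncation level $b>0$, put $\tau(b)=\mathbb E\|W-\mu\|^4\mathbf 1\{\|W-\mu\|>b\}$ and
$$\epsilon_n(b)=\frac{b^2(\log n)^4}{n}\min_{D\ge1}\Big\{\sqrt D+\Big(1+k+\frac{n\lambda_{D+1}}{b^2}\Big)^{2/3}\Big\}.$$

**Theorem 2** (Uniform approximation up to rotation). *Assume (A1). There is a universal constant $C$ such that, for all $b,t>0$,*
$$\Pi_\eta(\nu_n,\nu_n^G)+\mathbb E\,\Pi_\eta(\nu_n^*,\nu_n^G)\le\pi \tag{2}$$
*holds with $\eta=C\epsilon_n(b)+t$ and $\pi=Cn^{-2}+C\tau(b)/(nt^2)$.*

For $a\ge1$, let $\mathcal P_a$ be the class of laws with $\|W-\mu\|\le1$ almost surely and $\lambda_j\le j^{-a}$ for all $j$. The norm bound gives $\sum_j\lambda_j\le1$, so $\mathcal P_1$ places no further restriction on the spectrum.

**Corollary 3** (Uniform rates).

*(a) If $P\in\mathcal P_a$ and $k\le n^{3/(4a+3)}$, then (2) holds with*
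$$\eta=C(\log n)^4\,n^{-(4a+1)/(4a+3)},\qquad\pi=Cn^{-2}.$$

*(b) Let $\|W-\mu\|^4$ be uniformly integrable over a class $\mathcal P$, and let $k\le n^{3/7}$. Then (2) holds for all $P\in\mathcal P$ with common sequences $\eta_n=o(n^{-1/2})$ and $\pi_n\to0$. If $\sup_{\mathcal P}\mathbb E\|W-\mu\|^q<\infty$ for some $q>4$, one may take $\eta_n=n^{-1/2}/\log n$.*

**Remark 4** (Origin of the exponent). Consider the unnormalized error $n(\widehat V_n-V)$ for bounded data, and ignore logarithms. Its block on the leading $D$ eigenvectors can be coupled directly at cost $\sqrt D$. The remaining eigenvalues of $nV$ are at most $\sigma=n/D$, and we group them into $L$ bands. Rotating within bands changes $nV$ by at most $\sigma/L$.

The block linking a band to the leading space may be far from Gaussian. However, the square root of its Gram matrix concentrates to within $\sqrt\sigma$, and this determines the block up to a rotation of the band. The total cost is $\sqrt D+\sigma/L+\sqrt{L\sigma}$. It has order $n^{2/7}$ when $D\asymp n^{4/7}$ and $L\asymp n^{1/7}$.

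### 2.3 Optimality: Lower Bounds for Every Method

An *estimator of the sampling distribution* is any Markov kernel $\widehat\nu$ from $(W_1,\dots,W_n)$ to $\mathcal S$. Every resampling scheme and every plug-in approximation is of this form.

**Theorem 5** (Optimality of the exponent). *Let $\dim\mathcal H=\infty$ and $a\ge1$. There are $c>0$ and $n_0$, depending only on $a$, such that for $n\ge n_0$, every $\mathcal E$, and $t_n=c\,n^{-(4a+1)/(4a+3)}$:*

*(a) $\displaystyle\sup_{P\in\mathcal P_a}\Pi_{t_n}(\nu_n,\nu_n^G)\ge\tfrac12$;*

*(b) $\displaystyle\inf_{\widehat\nu}\sup_{P\in\mathcal P_a}\mathbb E\,\Pi_{t_n}(\nu_n,\widehat\nu)\ge\tfrac12$.*

*Part (b) already holds on a subfamily of laws that share one known mean and covariance operator.*

Gluing couplings gives $\Pi_{2\eta}(\nu_n,\nu_n^*)\le\Pi_\eta(\nu_n,\nu_n^G)+\Pi_\eta(\nu_n^*,\nu_n^G)$. Hence the bootstrap attains the lower bound in (b) up to a factor of order $(\log n)^4$. On the scale of $\sqrt n(\widehat V_n-V)$, the optimal accuracy over $\mathcal P_1$ is $n^{-3/14}$ up to logarithms. The exponent tends to $1/2$ as $a\to\infty$.

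## 3 Inference for principal components and HS-PCR without a spectral gap

### 3.1 Coordinate-Free Statistics

Call a Borel function $R:\mathcal S\times\mathcal S\to\mathbb R$ *coordinate-free* if $R(UAU^\top,UBU^\top)=R(A,B)$ for all $U\in\mathcal O$. The associated statistic is $R(V,\widehat V_n)$. Examples include eigenvalue errors, angles between sample and population eigenspaces, and $\|\widehat V_n-V\|$. For $A\in\mathcal S$, let $\lambda_j(A)$ be the $j$th max–min eigenvalue.

**Corollary 6** (One coupling for all Lipschitz statistics). *Suppose (2) holds. There is a coupling under which, with probability at least $1-\pi$,*
$$\sup_j\big|\lambda_j(\widehat V_n)-\lambda_j(V+n^{-1/2}G)\big|\le\eta,\qquad \sup_R\big|R(V,\widehat V_n)-R(V,V+n^{-1/2}G)\big|\le2\eta .$$
*The second supremum is over all coordinate-free $R$ with $|R(A,B)-R(A',B')|\le\|A-A'\|+\|B-B'\|$. The same holds conditionally on the data with $V+\widehat V_n^*-\widehat V_n$ in place of $\widehat V_n$, with a conditional failure probability of mean at most $\pi$.*

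**Remark 7** (Sharpness for statistics). By Kantorovich duality, Theorem 5(a) yields a function $g$ that is 1-Lipschitz for $\operatorname{dist}_V$ and whose means under $\nu_n$ and $\nu_n^G$ differ by at least $t_n/3$. The function
$$R(A,B)=\inf_{U\in\mathcal O,\ \Delta\in\mathcal S}\big\{g(\Delta)+\|A-UVU^\top\|+\|B-A-U\Delta U^\top\|\big\}$$
is coordinate-free and Lipschitz, and $R(V,V+\Delta)=g(\Delta)$. So the exponent in the second bound of Corollary 6 cannot be improved. Particular statistics may converge faster.

For HS-PCR, take $W=(Y,X,Z)$ and let $\mathcal E$ contain the $(Y,X)$ coordinates. Let $A_{ZZ}$ be the $Z$ block of $A\in\mathcal S$. Let $J_m(A)$ project onto the $X$ coordinates and the eigenvectors of $A_{ZZ}$ whose eigenvalues exceed $\lambda_{m+1}(A_{ZZ})$. Define
$$(\beta_m(A),\gamma_m(A))=\{J_m(A)AJ_m(A)\}^{+}Ae_Y,$$
where $e_Y$ is the response coordinate and $+$ denotes the pseudoinverse. In the absence of a sample tie, $A=\widehat V_n$ gives the least-squares slopes based on $m$ components. We have $\beta_m(UAU^\top)=\beta_m(A)$ and $\gamma_m(UAU^\top)=U\gamma_m(A)$. Thus the coordinates of $\beta_m(B)-\beta_m(A)$ and the error $\|\gamma_m(B)-\gamma_m(A)\|$ are coordinate-free. So is $\langle h,\gamma_m(B)-\gamma_m(A)\rangle$ for any image contrast $h$ included in $\mathcal E$.

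The estimator of Li, Hoch and Kosorok (2025) is obtained by first projecting $Z$ onto a chosen subspace. Projection does not increase norms or eigenvalues. Our bounds therefore hold uniformly over deterministic subspaces, with the projected covariance as the target.

### 3.2 Bootstrap Confidence Sets

The ordinary bootstrap fails at tied eigenvalues (Hall et al., 2009). By Theorem 2, the bootstrap error $\widehat V_n^*-\widehat V_n$ is still uniformly accurate, so the failure comes from centering it at $\widehat V_n$. We instead center it at each hypothesized covariance and invert the resulting tests. Test inversion for nondifferentiable functions appears in Dümbgen (1993), and the use of a preliminary confidence set follows Berger and Boos (1994).

Let $R\ge0$ be coordinate-free, and fix $\alpha\in(0,1)$. Let $c_n^*(A)$ be the conditional $(1-\alpha)$-quantile of $R(A,A+\widehat V_n^*-\widehat V_n)$. Since $\beta_m$ and $\gamma_m$ are discontinuous at ties, we allow a small tolerance. Put
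$$R_u(A,B)=\inf\{R(A',B'):\|A'-A\|<u,\ \|B'-B\|<u\},$$
$$\mathcal C_n=\big\{A\in\mathcal S:\ \|A-\widehat V_n\|\le n^{-1/3},\ R_{4\eta}(A,\widehat V_n)\le c_n^*(A)\big\}.$$

**Theorem 8** (Uniformly valid confidence sets). *Assume (A1).*

*(a) If (2) holds, then for every coordinate-free $R\ge0$, continuous or not,*
$$\Pr(V\in\mathcal C_n)\ge1-\alpha-3\sqrt\pi-Cn^{-1/3}\,\mathbb E\|W-\mu\|^4 .$$

*(b) Fix $P$, and take $\eta=o(n^{-1/2})$ and $R(A,B)=|\psi(B)-\psi(A)|$. Suppose $\psi$ is continuously differentiable in operator norm near $V$, and $s^2=\operatorname{Var}\{\dot\psi_V(G)\}>0$. Then*
$$\sup_{A\in\mathcal C_n}|\psi(A)-\psi(\widehat V_n)|\le n^{-1/2}\{z_{1-\alpha/2}\,s+o_P(1)\}.$$

**Remark 9** (HS-PCR coefficients). Take $\psi$ to be a coordinate of $\beta_m$, and $\eta=n^{-1/2}/\log n$. Then $\psi(\mathcal C_n)$ has asymptotic coverage at least $1-\alpha$, uniformly over all $m$ and all laws with a given bound on a moment of order $q>4$. For fixed $P$ and $m$ with a gap after the $m$th eigenvalue and a full-rank design, it is asymptotically no longer than the Wald interval. Near a tie it may be wide, since the parameter itself is unstable there.

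## 4 Conclusions and discussions

The central limit theorem and the bootstrap for covariance operators hold uniformly once coordinates are disregarded. We have determined the optimal exponent for bounded data, both without spectral assumptions and under polynomial decay. For norms with exponential tails, taking $b\asymp\log n$ in Theorem 2 costs only further logarithms.

Several questions remain open. We have not optimized the logarithmic factor, and we do not claim that truncation gives the best rate under finitely many moments. The optimal rate for the eigenvalues alone may be faster than $n^{-5/7}$. Finally, computing $\psi(\mathcal C_n)$ requires an optimization over operators, for which we have not developed an efficient algorithm.

---

# Supplemental Materials

## S.1 Technical Details

Throughout, $C$ is a universal constant that may change from line to line. Put $\ell=\log n$, $p=2\lceil\ell\rceil$, $[\![X]\!]=(\mathbb E\|X\|^p)^{1/p}$ and $|B|=(B^\top B)^{1/2}$. By Markov's inequality,
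$$\Pr(\|X\|>e^5[\![X]\!])\le n^{-10}. \tag{S.1}$$

We use the noncommutative Rosenthal inequality (Junge and Zeng, 2013). For independent centered matrices and the Schatten norm $\|\cdot\|_p$, it gives
$$\Big(\mathbb E\Big\|\sum X_i\Big\|_p^p\Big)^{1/p}\le Cp\max\Big\{\Big\|\Big(\sum\mathbb EX_i^\top X_i\Big)^{1/2}\Big\|_p,\ \Big\|\Big(\sum\mathbb EX_iX_i^\top\Big)^{1/2}\Big\|_p,\ \Big(\sum\mathbb E\|X_i\|_p^p\Big)^{1/p}\Big\}.$$
It extends to Hilbert–Schmidt operators by finite-rank approximation. Suppose that $\|X_i\|_2\le r$, that $\sum\mathbb EX_i^\top X_i$ and $\sum\mathbb EX_iX_i^\top$ have norm at most $r^2$, and that $\sum\mathbb E\|X_i\|_2^2\le n^3r^2$. Each term in the maximum is then at most $n^{3/p}r$, so
$$\Big[\!\!\Big[\sum X_i\Big]\!\!\Big]\le C\ell r. \tag{S.2}$$
The number of summands is arbitrary. The last hypothesis is automatic when the domain has dimension at most $3n$, and in particular for vectors.

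### S.1.1 Four Lemmas

The first lemma uses an integral splitting due to Kato (1973).

**Lemma S.1** (Square roots). *Let $\Gamma\succeq0$ be a fixed matrix with $\|\Gamma\|\le n$, and let $A\succeq0$ be random. Put $T_v=(\Gamma+v^2I)^{-1/2}$ and $\rho_v=\|T_v(A-\Gamma)T_v\|$.*

*(a) If $\kappa\ge1$ and $[\![\rho_v]\!]\le\kappa/v$ for all $v\ge\kappa$, then $[\![A^{1/2}-\Gamma^{1/2}]\!]\le C\ell\kappa$.*

*(b) If $A=\sum_{i\le n}y_iy_i^\top$ for i.i.d. vectors with $\|y_i\|\le1$, and $\Gamma=\mathbb EA$, then $[\![A^{1/2}-\Gamma^{1/2}]\!]\le C\ell^2$.*

*Proof.* (a) We have
$$A^{1/2}-\Gamma^{1/2}=\frac2\pi\int_0^\infty\big\{v^2(\Gamma+v^2I)^{-1}-v^2(A+v^2I)^{-1}\big\}\,dv .$$
The integrand has norm at most $1$. If $\rho_v\le1/2$, a Neumann series bounds its norm by $\rho_v/(1-\rho_v)$. Hence its norm is always at most $\min(1,2\rho_v)$.

Put $v_1=\kappa\sqrt n$. For $v\ge v_1$, we have $\rho_v\le\|A-\Gamma\|/v^2\le2v_1^2\rho_{v_1}/v^2$. Therefore
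$$\|A^{1/2}-\Gamma^{1/2}\|\le\kappa+2\int_\kappa^{v_1}\rho_v\,dv+4v_1\rho_{v_1},$$
and Minkowski's inequality gives the claim.

(b) For $v\ge1$, the vectors $z_i=T_vy_i$ satisfy $\|z_i\|\le1/v$ and $\sum\mathbb E(z_iz_i^\top)^2\preceq v^{-2}I$. By (S.2) with $r=2/v$, we get $[\![\rho_v]\!]\le C\ell/v$. Now apply (a). ∎

**Lemma S.2** (Concentration of the modulus). *Let $Y,Y_1,\dots,Y_N$ be i.i.d. operators of rank at most one, from a space of dimension at most $3n$ into a Hilbert space. Put $\Gamma=N\mathbb EY^\top Y$. Suppose $\|Y\|\le1$, $\|\Gamma\|\le n$ and $\|N\mathbb EYY^\top\|\le s^2$, where $s\ge1$. Then $B=\sum(Y_i-\mathbb EY)$ satisfies*
$$[\![\,|B|-\Gamma^{1/2}]\!]\le C\ell^3s.$$

*Proof.* Fix $v\ge s$. Put $t=s/v\le1$, $\widetilde Y=YT_v$ and $X_i=(Y_i-\mathbb EY)T_v$. Then $\|X_i\|_2\le2t$ and
$$\sum\mathbb EX_i^\top X_i\preceq N\mathbb E\widetilde Y^\top\widetilde Y\preceq I,\qquad\sum\mathbb EX_iX_i^\top\preceq N\mathbb E\widetilde Y\widetilde Y^\top\preceq t^2I .$$
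Expand
$$T_v(B^\top B-\Gamma)T_v=\sum_i(X_i^\top X_i-\mathbb EX_i^\top X_i)-N(\mathbb E\widetilde Y)^\top\mathbb E\widetilde Y+\sum_{i\ne j}X_i^\top X_j .$$
The first term has $[\![\cdot]\!]\le C\ell t$, by (S.2) with $r=8t$. The second has norm $N\|\mathbb E\widetilde Y\|^2\le t^2$.

For the third, let $M=\sum X_j'$ be an independent copy of $\sum X_j$. We use the standard decoupling bound
$$\Big[\!\!\Big[\sum_{i\ne j}X_i^\top X_j\Big]\!\!\Big]\le4\Big[\!\!\Big[\sum_iX_i^\top M\Big]\!\!\Big].$$
Indeed, the left sum is four times the average of $\sum_{i\in I,j\notin I}X_i^\top X_j$ over subsets $I$, and each such sum has the law of a conditional expectation of $\sum_iX_i^\top M$.

Let $e=e(Y)$ be a unit vector whose span contains the range of $Y$. With $\mathbb E_Y$ denoting expectation over $Y$ alone,
$$\sum_i\mathbb E(X_i^\top MM^\top X_i\mid M)\preceq\Phi:=N\mathbb E_Y\big(\|M^\top e\|^2\,\widetilde Y^\top\widetilde Y\big).$$
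The other conditional variance has norm at most $t^2\|M\|^2$, and $\|X_i^\top M\|_2\le2t\|M\|$. Applying (S.2) conditionally on $M$ gives
$$\Big[\!\!\Big[\sum_iX_i^\top M\Big]\!\!\Big]\le C\ell\big(t[\![M]\!]+[\![\Phi^{1/2}]\!]\big).$$

By (S.2), $[\![M]\!]\le C\ell$, and $[\![M^\top f]\!]\le C\ell t$ for every fixed unit vector $f$. For a unit vector $x$, the weight $N\|\widetilde Yx\|^2$ has mean at most one. Jensen's inequality therefore gives
$$\langle x,\Phi x\rangle^{p/2}\le N\mathbb E_Y\big(\|M^\top e\|^p\|\widetilde Yx\|^2\big)\le N\mathbb E_Y\big(\|M^\top e\|^p\|\widetilde Y\|_2^2\big).$$
The right side does not depend on $x$, and $N\mathbb E\|\widetilde Y\|_2^2\le3n$. Hence $\mathbb E\|\Phi\|^{p/2}\le3n(C\ell t)^p$, that is, $[\![\Phi^{1/2}]\!]\le C\ell t$.

We have shown that $A=B^\top B$ satisfies $[\![\rho_v]\!]\le C\ell^2s/v$ for $v\ge s$. Lemma S.1(a) completes the proof. ∎

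**Lemma S.3** (Alignment). *Let $B,B'$ map a finite-dimensional space into a Hilbert space $\mathcal H'$. Some orthogonal operator $U$ on $\mathcal H'$ satisfies $\|B-UB'\|\le3\||B|-|B'|\|$.*

*Proof.* Put $\delta=\||B|-|B'|\|$, and take polar decompositions $B=J|B|$ and $B'=J'|B'|$. The contraction $T=JJ'^\top$ satisfies $\|B-TB'\|\le\delta$ and $\|B'-T^\top B\|\le\delta$. Hence $\|(I-T^\top T)B'\|\le2\delta$. Since $T$ has finite rank, $T=U|T|$ for some orthogonal $U$. Then
$$\|(U-T)B'\|=\|(I+|T|)^{-1}(I-T^\top T)B'\|\le2\delta. \qquad ∎$$

The last lemma follows the martingale method of Eldan, Mikulincer and Zhai (2020), with an embedding of the type introduced by Dubins (1968). We include a proof because we need the operator norm. Let $\mathcal M$ be the Euclidean space of symmetric $D_0\times D_0$ matrices.

**Lemma S.4** (Finite-dimensional coupling). *Let $X_1,\dots,X_n$ be i.i.d. and centered in $\mathcal M$, with $\|X_i\|_2\le2$. Then $S=\sum X_i$ can be coupled with a centered Gaussian $S'$ of the same covariance so that $\|S-S'\|\le C\ell^4\sqrt{D_0}$ with probability at least $1-Cn^{-10}$.*

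*Proof.* Reveal $X_1$ through a sequence of events that generates $\sigma(X_1)$. Its conditional expectations form a martingale converging to $X_1$, and each step has at most two possible values. Realize each step by running a one-dimensional Brownian motion along the segment between these values until it reaches an endpoint. If the two values coincide, choose the branch by an independent coin.

Concatenation gives a continuous martingale $X(u)=\int_0^u\vartheta(v)\,dw(v)$ with $\|X(u)\|_2\le2$ and $X(\infty)\sim X_1$. Here $\vartheta$ is a unit vector of $\mathcal M$ before a stopping time $\zeta$, and is zero afterwards. Since $\|X(u)\|_2^2-u\wedge\zeta$ is a martingale, the conditional mean of the remaining time is always at most $4$. Iterating Markov's inequality gives $\Pr(\zeta>u)\le2\cdot2^{-u/8}$.

Take $n$ independent copies, with sum $S(u)$, and put $Q(u)=\sum_i\vartheta_i(u)\otimes\vartheta_i(u)$, an operator on $\mathcal M$. Let $\mathsf B'$ be an independent Brownian motion in $\mathcal M$. By Lévy's theorem,
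$$d\mathsf B=(Q^{+})^{1/2}dS+(I-QQ^{+})\,d\mathsf B'$$
defines a standard Brownian motion, and $S=\int_0^\infty Q^{1/2}d\mathsf B$. The variable $S'=\int_0^\infty(\mathbb EQ)^{1/2}d\mathsf B$ is Gaussian with the covariance of $S$.

Put $\Delta=Q^{1/2}-(\mathbb EQ)^{1/2}$. Lemma S.1(b) and the bound $\|Q(u)\|\le n\mathbf 1\{\max_i\zeta_i>u\}$ give
$$[\![\Delta(u)]\!]\le C\min\{\ell^2,\ \sqrt n\,2^{-u/(8p)}\}.$$
Let $\Lambda^2=\int_0^\infty\|\Delta(u)\|^2du$. Splitting the integral at $u=16p\ell$ and using Minkowski's inequality yields $[\![\Lambda]\!]\le C\ell^3$. So $\Lambda\le\Lambda_0:=C\ell^3$ with probability at least $1-n^{-10}$.

For a unit vector $x\in\mathbb R^{D_0}$, the variable $x^\top(S-S')x$ is the terminal value of a continuous martingale with quadratic variation at most $\Lambda^2$. Hence
$$\Pr\{|x^\top(S-S')x|>y,\ \Lambda\le\Lambda_0\}\le2e^{-y^2/(2\Lambda_0^2)} .$$
A union bound over a $1/4$-net of size at most $9^{D_0}$ gives $\|S-S'\|\le C\Lambda_0\sqrt{D_0+\ell}$ with the stated probability. ∎

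The same net argument applies to a standard Gaussian $g$ in $\mathcal M$ and fixed covariance operators $\mathsf C,\mathsf C'$ on $\mathcal M$. With probability at least $1-n^{-10}$,
$$\|\mathsf C^{1/2}g-\mathsf C'^{1/2}g\|\le C\|\mathsf C^{1/2}-\mathsf C'^{1/2}\|\sqrt{D_0+\ell}. \tag{S.3}$$

### S.1.2 Proof of Theorem 2

By translation and scaling, assume $\mu=0$ and $b=1$, and write $\tau=\tau(1)$. Let $D$ attain the minimum in $\epsilon_n(1)$. Put
$$\sigma=1+k+n\lambda_{D+1},\qquad\omega=\sqrt D+\sigma^{2/3}.$$

*Step 1: Truncation.* Write $W=W^\circ+W'$, where $W^\circ=W\mathbf 1\{\|W\|\le1\}$. With $S=\sum_i(W_i^\circ W_i^{\circ\top}-\mathbb EW^\circ W^{\circ\top})$,
$$n(\widehat V_n-V)=S+\sum_i(W_i'W_i'^\top-\mathbb EW'W'^\top)-n\bar W\bar W^\top .$$
The middle term has mean squared Hilbert–Schmidt norm at most $n\tau$. Write $\sqrt n\bar W=\xi^\circ+\xi'$, where the two terms are the centered normalized sums of the two parts. Then $[\![\xi^\circ]\!]\le C\ell$ by (S.2), and expanding the fourth power gives $\mathbb E\|\xi'\|^4\le C\tau$. By (S.1) and Chebyshev's inequality,
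$$\Pr\big\{\|n(\widehat V_n-V)-S\|>C\ell^2+nt/2\big\}\le Cn^{-10}+C\tau/(nt^2). \tag{S.4}$$

Let $S^*$ be the bootstrap version of $S$, centered at its conditional mean. Write $\bar W^*=(\bar W^*-\bar W)+\bar W$, apply the same estimates conditionally, and average over the data. This gives (S.4) for $n(\widehat V_n^*-\widehat V_n)-S^*$.

Finally, write $G=G^\circ+G'$, where $(G^\circ,G')$ is centered Gaussian with the covariance of $(W^\circ W^{\circ\top},W'W'^\top)$. Put $S^G=\sqrt nG^\circ$. Since $\mathbb E\|G'\|_2^2\le\tau$, (S.4) also holds for $\sqrt nG-S^G$.

It remains to couple $S$ with $S^G$ so that $n\operatorname{dist}_V(S/n,S^G/n)\le C\ell^4\omega$ with probability at least $1-Cn^{-2}$, and to do the same conditionally for $S^*$. Any coupling of functions of two random objects extends to the objects themselves through regular conditional distributions.

If $\omega\ge\sqrt n$, take $U=I$. By (S.2), all three operators have $[\![\cdot]\!]\le C\ell\sqrt n$, where $S^G$ is handled by the limit argument in Step 3. So assume $\omega<\sqrt n$.

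*Step 2: A deterministic inequality.* Put $L=\lceil\sigma^{1/3}\rceil\le2\sigma^{1/3}$, and split $[0,\sigma)$ into $L$ intervals of equal length. On the orthogonal complement of the first $D$ eigenvectors, let $\mathcal F_h$ be the spectral subspace of $nV$ for the $h$th interval. Define
$$\mathcal H_h=\mathcal F_h\cap\mathcal E^\perp\quad(1\le h\le L),\qquad\mathcal H_0=(\mathcal H_1\oplus\dots\oplus\mathcal H_L)^\perp .$$
Then $\mathcal E\subset\mathcal H_0$ and $D_0:=\dim\mathcal H_0\le D+kL\le2\omega^2\le2n$. Let $P_h$ project onto $\mathcal H_h$, and put $P_\perp=I-P_0$.

Consider $U=I\oplus U_1\oplus\dots\oplus U_L$, with $U_h$ orthogonal on $\mathcal H_h$. This operator belongs to $\mathcal O$, fixes the first $D$ eigenvectors and preserves each $\mathcal F_h$. On $\mathcal F_h$, the operator $nV$ is within $\sigma/(2L)$ of a multiple of the identity. Hence $n\|UVU^\top-V\|\le\sigma/L\le\sigma^{2/3}$.

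Given $A,A'\in\mathcal S$, choose $U_h$ by applying Lemma S.3 to $P_hAP_0$ and $P_hA'P_0$. A column of $L$ blocks has norm at most $\sqrt L$ times the largest block norm. Therefore
$$\begin{aligned}n\operatorname{dist}_V(A/n,A'/n)\le{}&\sigma^{2/3}+\|P_0(A-A')P_0\|+\|P_\perp AP_\perp\|+\|P_\perp A'P_\perp\|\\&+3\sqrt L\max_{1\le h\le L}\big\||P_hAP_0|-|P_hA'P_0|\big\|.\end{aligned} \tag{S.5}$$

*Step 3: The Gaussian coupling.* We have $n\mathbb E(P_\perp W^\circ W^{\circ\top}P_\perp)\preceq nP_\perp VP_\perp\preceq\sigma I$. Put
$$\Gamma_h=n\mathbb E\big(\|P_hW^\circ\|^2P_0W^\circ W^{\circ\top}P_0\big).$$
Apply (S.2) with $r=2\sqrt\sigma$, and Lemma S.2 with $Y=P_hW^\circ W^{\circ\top}P_0$ and $s=\sqrt\sigma$. This gives
$$[\![P_\perp SP_\perp]\!]\le C\ell\sqrt\sigma,\qquad[\![\,|P_hSP_0|-\Gamma_h^{1/2}]\!]\le C\ell^3\sqrt\sigma. \tag{S.6}$$

The same bounds, with the same $\Gamma_h$, hold for a sum of $N\ge n$ terms multiplied by $\sqrt{n/N}$. As $N\to\infty$, this sum converges weakly in $\mathcal S$ to $S^G$. The norms in (S.6) are continuous nonnegative functions on $\mathcal S$, so (S.6) holds for $S^G$ by Fatou's lemma.

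Couple $P_0SP_0$ with $P_0S^GP_0$ by Lemma S.4, and extend this coupling to $S$ and $S^G$. The bounds (S.6) involve only the marginal laws, so they remain valid. By (S.1) and a union bound over $h$, with probability at least $1-Cn^{-9}$ the right side of (S.5) is at most
$$\sigma^{2/3}+C\ell^4\sqrt{D_0}+C\ell\sqrt\sigma+C\ell^3\sqrt{L\sigma}\le C\ell^4\omega .$$

*Step 4: The bootstrap coupling.* Let $\widehat\Gamma_h$ be the empirical version of $\Gamma_h$. Let $X_i\in\mathcal M$ be the summands of $P_0SP_0$. The covariance of $P_0S^GP_0$ and the conditional covariance of $P_0S^*P_0$ are
$$\mathsf C=n\mathbb E(X_1\otimes X_1),\qquad\widehat{\mathsf C}=\sum_iX_i\otimes X_i-n\bar X\otimes\bar X .$$
With probability at least $1-Cn^{-9}$, the data satisfy
$$\Big\|\sum_iP_\perp W_i^\circ W_i^{\circ\top}P_\perp\Big\|\le C\ell\sigma,\qquad\max_h\|\widehat\Gamma_h^{1/2}-\Gamma_h^{1/2}\|\le C\ell^2,\qquad\|\widehat{\mathsf C}^{1/2}-\mathsf C^{1/2}\|\le C\ell^2 .$$
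The first bound follows from (S.6). The second is Lemma S.1(b) with $y_i=\|P_hW_i^\circ\|P_0W_i^\circ$. For the third, use Lemma S.1(b) with $y_i=X_i/2$, the inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive operators, and the bound $[\![\sqrt n\|\bar X\|_2]\!]\le C\ell$ from (S.2).

Fix such data. The argument for (S.6), applied under $\mathbb P_n$ with $s^2=C\ell\sigma$, gives the conditional bounds
$$[\![P_\perp S^*P_\perp]\!]\le C\ell^{3/2}\sqrt\sigma,\qquad[\![\,|P_hS^*P_0|-\Gamma_h^{1/2}]\!]\le C\ell^{7/2}\sqrt\sigma .$$
Lemma S.4 couples $P_0S^*P_0$ with a Gaussian of covariance $\widehat{\mathsf C}$. Then (S.3) couples that Gaussian with $P_0S^GP_0$. Both errors are at most $C\ell^4\sqrt{D_0}$. So (S.5) is again at most $C\ell^4\omega$, with conditional probability at least $1-Cn^{-9}$. Together with Step 1, this proves (2). ∎

### S.1.3 Proof of Corollary 3

(a) Take $b=1$ and $t=\epsilon_n(1)$, so that $\tau(b)=0$. For $D=\lceil n^{4/(4a+3)}\rceil$, we have $n\lambda_{D+1}\le n^{3/(4a+3)}$. The minimum in $\epsilon_n(1)$ is therefore at most $Cn^{2/(4a+3)}$.

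(b) Take $b=n^{1/14}$. For large $n$, we have $b^2\ge\sup_{\mathcal P}\operatorname{tr}V$, and hence $\lambda_{D+1}/b^2\le1/D$. The choice $D=\lceil n^{4/7}\rceil$ gives $\epsilon_n(b)\le C\ell^4n^{-4/7}$. By uniform integrability, $\tau_n=\sup_{\mathcal P}\tau(b)\to0$. Take $t=n^{-1/2}(\tau_n+1/n)^{1/4}$. Under a $q$th moment bound, $\tau_n=O(n^{-(q-4)/14})$, and we may instead take $t=n^{-1/2}/(2\ell)$. ∎

### S.1.4 Proof of Theorem 5

The proof builds on the lattice obstruction of Zhai (2018). We construct a model in which the admissible rotations have too few degrees of freedom to remove that obstruction. It suffices to treat $\mathcal E=\{0\}$, which gives the smallest distance.

*Step 1: The model.* Put $C_a=5000\cdot1000^a$ and
$$L=\lfloor(n/C_a)^{1/(4a+3)}\rfloor,\qquad K=1000L^3,\qquad D=L^4,\qquad N=KD .$$
Assume $n$ is large enough that $L\ge10^6$. Take orthonormal vectors $e_1,\dots,e_K,f_1,\dots,f_D$, and let $h(j)=\lceil j/L^3\rceil\in\{1,\dots,L\}$.

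For $\theta\in[0,1]^{K\times D}$, let $P_\theta$ be the law of an independent fair sign times a vector drawn as follows.

- For each pair $(i,j)$, each of the following four outcomes has probability $1/n$:
$$\sqrt{\theta_{ij}/2}\,(e_i+f_j),\qquad\sqrt{\theta_{ij}/2}\,(e_i-f_j),\qquad\sqrt{1-\theta_{ij}}\,e_i,\qquad\sqrt{1-\theta_{ij}}\,f_j .$$
- For each $j$, a further outcome $f_j$ has probability $h(j)L^2/n$.
- The remaining probability is placed at $0$.

The first two items have total probability at most $5N/n\le1$. Each observation carries the label of its outcome, and the law of the labels does not depend on $\theta$.

The mean is zero, and for every $\theta$,
$$nV=D\sum_ie_ie_i^\top+\sum_j\{K+h(j)L^2\}f_jf_j^\top .$$
The first $K$ eigenvalues of $V$ equal $L^4/n$, which is at most $K^{-a}$ because $3a+4\le4a+3$. The next $D$ are at most $1001L^3/n\le(K+D)^{-a}$. Hence $P_\theta\in\mathcal P_a$.

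Let $P_e$ and $P_f$ project onto the spans of the $e_i$ and the $f_j$. Write $A_{fe}=P_fAP_e$, viewed as a point of $\mathbb R^N$. Put $S=\sum_{r\le n}W_rW_r^\top-nV$. Then $S_{fe}=(\theta_{ij}M_{ij}/2)_{ij}$, where $M_{ij}$ is the count of the first outcome of pair $(i,j)$ minus the count of the second. Since $\mathbb E\|S\|_2^2=\mathbb E\|\sqrt nG\|_2^2\le5N$ and $\mathbb E\sum|M_{ij}|\le2N$, each of the events
$$\|S\|_2>10\sqrt N,\qquad\|\sqrt nG\|_2>10\sqrt N,\qquad\sum|M_{ij}|>40N \tag{S.7}$$
has probability at most $1/20$. The set $\mathcal Z$ of integer arrays with $\sum|M_{ij}|\le40N$ has at most $2^N\binom{41N}{N}\le C^N$ elements.

*Step 2: Covering the rotations.* Fix $\delta\in(0,1)$. Consider the operators that preserve every eigenspace of $V$ and vanish on its kernel. They form a space of dimension $K^2+L^7\le N/500$. Its operator-norm unit ball has a $\delta$-net $\mathcal T$ with $|\mathcal T|\le(3/\delta)^{N/500}$.

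We claim that if $n\operatorname{dist}_V(A/n,B/n)<\delta L^2$ and $\|A\|_2\le10\sqrt N$, then
$$\|A_{fe}-(TBT^\top)_{fe}\|_2\le67\delta\sqrt N\quad\text{for some }T\in\mathcal T. \tag{S.8}$$

Choose $U$ that witnesses the distance bound. The operator $H=nV/L^2$ has integer spectrum, and $\|HU-UH\|<\delta$. On the complexification of $\mathcal H$, the block-diagonal part of $U$ is
$$U^\circ=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm iuH}Ue^{-\mathrm iuH}\,du .$$
The integrand is within $|u|\delta$ of $U$, so $\|U-U^\circ\|\le2\delta$. Hence $\widetilde U=(P_e+P_f)U$ is within $3\delta$ of some $T\in\mathcal T$.

Since $P_e$ has rank $K$ and $\sqrt KL^2=\sqrt N$, we have $\|(A-UBU^\top)_{fe}\|_2\le\delta\sqrt N$. Comparing $B$ with $U^\top AU$ likewise gives $\|BF\|_2\le11\sqrt N\|F\|$ for every $F$ of rank at most $K$. Finally,
$$(UBU^\top-TBT^\top)_{fe}=P_f(\widetilde U-T)B\widetilde U^\top P_e+P_fTB(\widetilde U-T)^\top P_e .$$
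Each term has Hilbert–Schmidt norm at most $33\delta\sqrt N$. This proves (S.8).

*Step 3: Choice of $\delta$.* Suppose a random point of $\mathbb R^N$ has $N'\ge N/250$ independent coordinates with densities bounded by $2$. A ball of radius $r$ in $\mathbb R^{N'}$ has volume at most $(r\sqrt{2\pi e/N'})^{N'}$. For small $\delta$, the point therefore falls in a given ball of radius $67\delta\sqrt N$ with probability at most $(C\delta)^{N/250}$. Fix a universal $\delta$ so small that
$$|\mathcal Z|\,|\mathcal T|\,(C\delta)^{N/250}\le(C\delta^{1/500})^N\le2^{-N}. \tag{S.9}$$

*Step 4: The Gaussian law.* Take $\theta\equiv1$. The $N$ entries of $(\sqrt nG)_{fe}$ are independent $N(0,1/2)$. Since $T$ is block diagonal, $(TST^\top)_{fe}$ depends only on $T$ and $M$. Apply (S.8) with $A=\sqrt nG$ and $B=S$. By (S.7) and (S.9), every coupling satisfies
$$\Pr\{n\operatorname{dist}_V(S/n,n^{-1/2}G)<\delta L^2\}\le\tfrac1{10}+2^{-N}.$$

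*Step 5: An arbitrary estimator.* Let the $\theta_{ij}$ be independent and uniform on $[0,1]$. Let $J$ be the set of pairs none of whose four labels occurs in the data given to $\widehat\nu$. Let $S$ and $M$ now come from a fresh sample from $P_\theta$. Let $\mathcal Z(J)$ consist of the arrays in $\mathcal Z$ with at least $N/250$ nonzero entries in $J$.

The number of pairs $(i,j)\in J$ with $M_{ij}\ne0$ has mean at least
$$N(1-4/n)^n\cdot2(1-2/n)^{n-1}=\{2e^{-6}+o(1)\}N,$$
and $2e^{-6}>1/250$. Resampling one of the $2n$ labels changes this number by at most $2$, and does so with probability at most $8N/n$. By the Efron–Stein inequality, its variance is at most $32N$. Hence $\Pr\{M\notin\mathcal Z(J)\}\le1/20+o(1)$.

Let $\mathcal B(\theta,J)$ be the set of operators $B/n$ such that
$$\|(\theta_{ij}z_{ij}/2)_{ij}-(TBT^\top)_{fe}\|_2\le67\delta\sqrt N\quad\text{for some }z\in\mathcal Z(J),\ T\in\mathcal T.$$
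Condition on the data labels and signs, on $(\theta_{ij})_{(i,j)\notin J}$, and on a draw from $\widehat\nu$. The variables $\theta_{ij}$ with $(i,j)\in J$ remain independent and uniform. If $z_{ij}\ne0$, then $\theta_{ij}z_{ij}/2$ has density at most $2$. So (S.9) gives $\mathbb E\,\widehat\nu\{\mathcal B(\theta,J)\}\le2^{-N}$.

Now fix $\theta$ and the labeled data. Take any coupling of $S$ with $B/n\sim\widehat\nu$, and extend it to include $M$. By (S.8) with $A=S$,
$$\Pr\{n\operatorname{dist}_V(S/n,B/n)<\delta L^2\}\le\widehat\nu\{\mathcal B(\theta,J)\}+\Pr\{M\notin\mathcal Z(J)\mid J\}+\tfrac1{20}.$$
The right side does not depend on the coupling. Its mean over $\theta$ and the data is at most $1/10+o(1)$. The same bound therefore holds for its mean over the data at some fixed $\theta$.

*Step 6: Centering.* We have $\|n(\widehat V_n-V)-S\|=n\|\bar W\|^2$, which has mean at most one. It is thus less than $\delta L^2/2$ with probability $1-o(1)$, uniformly in $\theta$. Steps 4 and 5 now give parts (a) and (b) at the threshold $\delta L^2/(2n)$. This threshold is at least $c\,n^{-(4a+1)/(4a+3)}$. ∎

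### S.1.5 Proof of Corollary 6

Take a coupling that attains $\Pi_\eta(\nu_n,\nu_n^G)$. When the distance is at most $\eta$, (1) holds with every $\eta'>\eta$ in place of $\eta$. Invariance and Weyl's inequality bound the first supremum by $\eta'$. Invariance and the Lipschitz condition bound the second by $2\eta'$. Let $\eta'\downarrow\eta$. The bootstrap case is identical. ∎

### S.1.6 Proof of Theorem 8

(a) We may assume $3\sqrt\pi<1-\alpha$. Put $T_0(\Delta)=R(V,V+\Delta)$ and $T_u(\Delta)=R_u(V,V+\Delta)$ for $u>0$. The function $R_u$ is upper semicontinuous, hence Borel, and it is coordinate-free. By (1),
$$\operatorname{dist}_V(\Delta,\Delta')\le\eta\quad\Longrightarrow\quad T_{u+2\eta}(\Delta)\le T_u(\Delta')\qquad(u\ge0). \tag{S.10}$$

Let $c$ be the $(1-\alpha-\sqrt\pi)$-quantile of $T_{2\eta}$ under $\nu_n^G$. By Markov's inequality, $\Pi_\eta(\nu_n^*,\nu_n^G)\le\sqrt\pi$ with probability at least $1-\sqrt\pi$. For such data, (S.10) with $u=0$ gives
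$$\nu_n^G\{T_{2\eta}\le c_n^*(V)\}\ge1-\alpha-\sqrt\pi,$$
and hence $c_n^*(V)\ge c$. Next, (S.10) with $u=2\eta$ gives
$$\Pr\{T_{4\eta}(\widehat V_n-V)\le c\}\ge1-\alpha-\sqrt\pi-\pi .$$
Finally, $\mathbb E\|\widehat V_n-V\|^2\le C\,\mathbb E\|W-\mu\|^4/n$, so Chebyshev's inequality bounds $\Pr(\|\widehat V_n-V\|>n^{-1/3})$. Combining the three bounds proves (a).

(b) Write $\Delta^*=\widehat V_n^*-\widehat V_n$. With probability tending to one, every $A\in\mathcal C_n$ lies within $2n^{-1/3}$ of $V$. By continuous differentiability, uniformly over such $A$ and over $\|\Delta^*\|\le n^{-1/3}$,
$$\psi(A+\Delta^*)-\psi(A)=\dot\psi_V(\Delta^*)+o(1)\|\Delta^*\|.$$
For fixed $P$, the conditional law of $\sqrt n\Delta^*$ converges in probability to the law of $G$ in $\mathcal S$. This is the bootstrap central limit theorem for square-integrable Hilbert-space variables (Giné and Zinn, 1990), since centering contributes only $O_P(n^{-1/2})$. Therefore
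$$\sup_{A\in\mathcal C_n}\sqrt n\,c_n^*(A)\le z_{1-\alpha/2}\,s+o_P(1).$$
Because $\psi$ is Lipschitz near $V$, uniformly over $A\in\mathcal C_n$,
$$|\psi(A)-\psi(\widehat V_n)|\le R_{4\eta}(A,\widehat V_n)+O(\eta)\le c_n^*(A)+o(n^{-1/2}).$$
This proves (b). ∎
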